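# How Many Covariates Can the β-model Support? — Lower Bounds, and the Exact Transition at Edge Probability One Half

Claude

*Autonomous unpublished manuscript*

**Abstract** — The generalized β-model regresses $L$ random graphs on $K$ graph-level covariates, and is identifiable only if $L\ge K$. We study how many more graphs maximum likelihood needs. Fix $n\ge3$ nodes, measure each dyad once per graph, let all edge probabilities be $1/2$, and let the covariate vectors be in general position. As $L$ grows, the estimate ceases to exist at a ratio $K/L=\kappa<1$ that does not depend on the covariates, and no other choice of covariates does better. In the undirected model, $n(1-\kappa)$ is the expected number of bipartite components of $G(n,1/2)$. A similar formula holds in the directed model. Except in the undirected model with $n=3$, the probability of existence equals an explicit normal distribution function up to $O(\log L/\sqrt L)$, uniformly over covariates in general position. Above the threshold, the regression attains with high probability the same likelihood as $L$ separate β-models, so the likelihood ratio test finds no further covariate significant. For other edge probabilities bounded away from zero and one, we give upper and lower bounds that need not match.

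## I. Introduction

The β-model describes a random graph by giving each node a tendency to form edges [2], [3]. Wahlström, Skog, La Rosa, Händel, and Nehorai [1] let these tendencies depend linearly on $K$ covariates attached to the whole graph. They derived maximum likelihood (ML) estimators, Cramér-Rao bounds, and generalized likelihood ratio tests (GLRTs). They also noted that the Fisher information matrix (FIM) can be invertible only if at least $K$ graphs are observed. An invertible FIM does not ensure that an estimate exists, however, and their case study was restricted to ten individuals to secure existence.

Our purpose is to replace the condition $L\ge K$ by the one that governs these methods. We first review what is known.

For a single graph, existence of the ML estimate was characterized in [4], and finite-sample bounds for replicated and incomplete measurements are given in [5]. For scalar logistic regression with fair responses, the theorem of Cover [6] and Wendel [7] gives the probability of existence for all covariates in general position. The transition occurs at two observations per parameter. Candès and Sur [8] located the transition at nonzero parameters for Gaussian covariates. Asgari, Montanari, and Saeed [9] analyzed vector-valued predictors, again with Gaussian covariates, through a system of nonlinear equations. Cover's theorem does not apply to the generalized β-model, whose design matrix is a Kronecker product with many linear dependencies. The Gaussian results do not cover fixed covariates, such as polynomial or periodic functions of time.

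Ranks of submatrices of Kronecker products are also studied in coding theory. General position does not determine these ranks [10]. Thresholds expressed through ratios of subspace dimensions are known for random codes [11], and up to a small slack for subspace designs [12].

In this article, we bound the probability of existence whenever the edge probabilities lie in $[q,1-q]$ (Theorem 1). At $q=1/2$, the bounds identify one threshold for all covariates in general position, and we compute it for both β-models (Theorem 2). We then show that, with a few small exceptions, general position also determines the shape of this transition (Theorem 3). The main step is to prove that a random submatrix of the Kronecker product has the largest possible rank with high probability, even at the threshold.

Two tools are borrowed. The passage from random signs to random subsets goes back to Lawrence [13] and to the enumeration of totally cyclic orientations [14]. The comparison in Lemma 2 adapts the tensorization argument for "more capable" channels [15].

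## II. Estimation Framework

Section II-A puts the two models in a common form, Section II-B defines the events of interest, and Section II-C introduces the critical ratio. Throughout, $n\ge3$ and $1\le K\le L$.

### A. The Generalized β-model

Let $H$ be the graph whose edge set $E$ consists of the dyads.

- In the undirected model, $H$ is the complete graph on $n$ vertices. We set $V=\mathbb R^n$ and $d=n$.
- In the directed model, $H$ is the bipartite graph joining sender $i$ to receiver $j$ for all $i\ne j$. We let $V$ be the space of pairs $(\alpha,\beta)\in\mathbb R^{2n}$ modulo the direction $(\mathbf 1,-\mathbf 1)$, and $d=2n-1$.

In both cases $H$ is $(n-1)$-regular and $\dim V=d$. For $e\in E$ and $z\in V$, let $a_e(z)$ be the sum of $z$ over the two ends of $e$. The forms $a_e$ have no common nonzero root.

The parameter is a linear map $\Theta:\mathbb R^K\to V$. Graph $\ell$ has the covariate vector $x_\ell\in\mathbb R^K$, and its dyad $e$ is measured $N_{e,\ell}$ times. The measurements are independent, and show an edge with probability
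$$p_{e,\ell}=\frac{1}{1+\exp(-a_e(\Theta x_\ell))}.$$
The main case is a constant count $N_{e,\ell}=N$. To allow missing data, we assume only that the arrays $(N_{e,\ell})_{e\in E}$ are independent and identically distributed (i.i.d.) over $\ell$, with $\mathbb P(N_{e,\ell}\ge1)>0$.

We call $x_1,\dots,x_L$ the *design*. It is in *general position* if any $K$ of these vectors are linearly independent. This holds for polynomial trends at distinct times and for trigonometric polynomials at distinct phases. It holds almost surely for an intercept together with covariates that have a joint density.

### B. Existence and Saturation

Number the individual measurements $i=1,\dots,M$. Let $\varepsilon_i=1$ if measurement $i$ shows an edge, and $\varepsilon_i=-1$ otherwise. If it concerns dyad $e$ of graph $\ell$, put $f_i(B)=a_e(Bx_\ell)$. The log-likelihood of $B$ is
$$-\sum_{i=1}^M\log\big(1+e^{-\varepsilon_if_i(B)}\big).$$
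Let $\mathsf{Exist}$ be the event that it has a unique finite maximizer. When the FIM is invertible, uniqueness is automatic. By the standard criterion [16], $\mathsf{Exist}$ occurs if and only if
$$\{B:\ \varepsilon_if_i(B)\ge0\text{ for all }i\}=\{0\}.\tag{1}$$

Let $\mathsf{Sat}$ be the event that the regression is *saturated*. This means that the supremum of the likelihood is unchanged when $Bx_1,\dots,Bx_L$ are replaced by unrelated vectors $z_1,\dots,z_L\in V$.

### C. The Critical Ratio

For $S\subseteq E$ and a subspace $U\subseteq V$, define
$$W_S=\{z\in V:a_e(z)=0\text{ for all }e\in S\},\qquad r_U(S)=\dim U-\dim(U\cap W_S).$$
Regard $S$ as a spanning subgraph of $H$. Then $W_S$ is spanned by the vectors that equal $1$ and $-1$ on the two sides of a bipartite component and vanish elsewhere. Thus $\dim W_S$ is the number of bipartite components in the undirected model, and the number of components minus one in the directed model. Isolated vertices count as components.

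Keep each measurement of one graph independently with probability $q\in(0,1)$, and let $S(q)$ be the set of dyads with a kept measurement. The critical ratio is
$$\kappa_q=\min_{U\ne\{0\}}\frac{\mathbb E\,r_U(S(q))}{\dim U}.\tag{2}$$
There are finitely many functions $r_U$, and $\dim U=r_U(E)$. Hence the minimum is attained, and $0<\kappa_q<1$.

## III. Bounds on the Number of Graphs

We first give bounds in terms of (2), then evaluate (2) for the two models, and finally describe the critical window. The proofs are in Appendices A, B, and C, respectively.

### A. General Bounds

Write $D(u\|v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$.

**Theorem 1.** *Let $0<q\le1/2$. Suppose that the measurements are independent with edge probabilities in $[q,1-q]$. These probabilities need not follow the model.*

*(a) If the design is in general position and $K\le\kappa_qL$, then*
$$\mathbb P(\mathsf{Exist})\ge1-2dL\,e^{-LD(K/L\|\kappa_q)}.$$

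*(b) For every design, if $K\ge\kappa_{1-q}L$, then*
$$\mathbb P(\mathsf{Exist})\le e^{-LD(K/L\|\kappa_{1-q})}.$$

*(c) If the design is in general position, $K\ge\kappa_{1-q}L$, and $V$ attains the minimum defining $\kappa_{1-q}$, then*
$$\mathbb P(\mathsf{Sat})\ge1-2dL\,e^{-LD(K/L\|\kappa_{1-q})}.$$

At $\Theta=0$, where the Cramér-Rao bounds of [1] are smallest, we may take $q=1/2$. Every design then needs asymptotically at least $K/\kappa_{1/2}$ graphs, and every design in general position attains this bound.

At other parameters, the threshold can depend on the design. The undirected model with $n=3$ and $N=1$ consists of three independent logistic regressions. Let all edge probabilities be $p=0.9$. With polynomial covariates of degree less than $K$, condition (1) holds exactly when each of the three response sequences changes value at least $K$ times. The threshold is therefore $2p(1-p)=0.18$. With an intercept and Gaussian covariates, it is approximately $0.255$ [8].

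Now suppose that the counts are also i.i.d. across dyads, with the law of $N$. Then $S=S(q)$ contains each dyad independently with probability $t=1-\mathbb E(1-q)^N$. Call $S$ *balanced* if each of its bipartite components has two sides of equal size, and put
$$b=\mathbb E\dim W_S,\qquad w=\mathbb P(S\text{ is balanced}).$$

**Theorem 2.** *In both models, for every $t\in(0,1)$,*
$$\kappa_q=\min\Big\{1-\frac bd,\ \frac{d-b-w}{d-1}\Big\}.\tag{3}$$
*If $t\ge1/2$, the first term is strictly smaller, except possibly in the undirected model with $n=4$. Whenever the first term is strictly smaller, $V$ is the only minimizer in (2), except in the undirected model with $n=3$.*

In the rest of this section, $\Theta=0$ and $\kappa=\kappa_{1/2}$. For constant $N$ we have $t=1-2^{-N}$.

### B. The Undirected β-model

Consider first $n=4$, and write $s=1-t$. Listing the bipartite components gives
$$b=4s^3+6ts^4+12t^2s^4+16t^3s^3+3t^4s^2=s^2(3+8s-12s^2+6s^3-s^4).$$
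The second term of (3) is the ratio for the hyperplane $\sum_iz_i=0$. There, opposite dyads give opposite forms, so this term equals $1-s^2$. The first term is thus strictly smaller for $N=1,2$, while $\kappa=1-4^{-N}$ for $N\ge3$.

For $N=1$ and every $n\ge3$, we obtain
$$\kappa=1-\frac1n\sum_{k=1}^n\binom nk c_k\,2^{-\binom k2-k(n-k)},$$
where $c_k=1,1,3,19,195,3031,\dots$ counts the connected bipartite graphs on $k$ labeled vertices. The table compares $\kappa$ with two natural guesses. The first is Cover's rule of two observations per parameter. The second is the ratio at which the coefficients of a single node can diverge on their own.

| $n$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Cover's rule, $(n-1)/4$ | 0.500 | 0.750 | 1.000 | 1.250 |
| Single node, $1-2^{1-n}$ | 0.750 | 0.875 | 0.938 | 0.969 |
| Threshold $\kappa$ | 0.500 | 0.707 | 0.854 | 0.937 |

### C. The Directed β-model

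For all $n\ge3$ and all constant $N\ge1$, Theorem 2 gives
$$\kappa=\frac{2n-\mathbb E[\text{number of components of }S]}{2n-1}.$$
For example, $H$ is a six-cycle when $n=3$. Then $\kappa=(6t-t^6)/5$, which is $191/320$ for $N=1$.

In both models, $1-\kappa\sim2^{-N(n-1)}$ as $n\to\infty$ (Appendix B). The condition $L\ge K$ is therefore nearly sharp for large, fully measured graphs. It is far from sharp for sparsely measured ones. Suppose that each dyad is measured once with probability $2c/n$, where $0<c<1$, and otherwise not at all. Then $S$ is a subcritical random graph, whose expected rank is $\mathbb E|S|-o(n)$, and (3) gives $\kappa\to c/2$. Theorem 1 locates this transition as soon as $\log n=o(L)$.

### D. The Critical Window

Let $\sigma^2=\operatorname{Var}r_V(S(1/2))$, and let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Let $\Theta=0$ and let $N_{e,\ell}=N\ge1$ be constant. In the undirected model, exclude $n=3$, and exclude $n=4$ when $N\ge3$. There is a constant $C=C(n,N)$ such that, for all $L\ge2$, all $1\le K\le L$, and every design in general position,*
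$$\left|\mathbb P(\mathsf{Exist})-\Phi\Big(\frac{d(\kappa L-K)}{\sigma\sqrt L}\Big)\right|\le\frac{C\log L}{\sqrt L}.$$

For instance, in the undirected model with $n=4$ and $N=1$, the ranks $0,\dots,4$ occur for $1,6,15,23,19$ of the $64$ subgraphs. Hence $\kappa=181/256$ and $\sigma^2=4167/4096$. Some exclusion is necessary: in the undirected model with $n=3$, the limiting profile is the cube of a normal distribution function.

## IV. Hypothesis Testing

The significance test of [1] uses the ratio $\Lambda$ of the likelihood suprema without and with the tested covariate. This ratio is defined even when no estimate exists, so one might hope to use the test beyond the threshold. Saturation prevents this.

**Corollary.** *Let $K$ covariates satisfy the assumptions of Theorem 1(c), and test any additional covariate. Under the null hypothesis or any alternative, as long as the edge probabilities lie in $[q,1-q]$,*
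$$\mathbb P(\Lambda\ne1)\le2dL\,e^{-LD(K/L\|\kappa_{1-q})}.$$

*Proof.* The larger regression model lies between the smaller one and the model with a separate parameter for each graph. On $\mathsf{Sat}$, all three suprema agree. ∎

As an example, take the undirected model with $n=4$, $N=1$, and $q=0.4$. By Section III-B, $V$ attains $\kappa_{0.6}<0.815$. If $K/L$ tends to a limit in $[0.815,1)$, then $-2\log\Lambda=0$ with probability tending to one. Wilks' approximation fails, and a GLRT with any threshold below one has vanishing power against all alternatives with edge probabilities in $[0.4,0.6]$.

## V. Summary

We have bounded the number of graphs required for ML estimation in the generalized β-model. At edge probability one half, the lower bound is attained by every design in general position, and its constant is a component count in a random graph. Apart from the listed small cases, these designs also share one Gaussian transition profile, beyond which the regression is saturated. At other parameters the threshold can depend on the design. Finding the best and worst designs there remains open, as does the need for the logarithm in Theorem 3.

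## Appendix A

This appendix proves Theorem 1. We begin with the classical link between random signs and random subsets [13], [14], including a proof for completeness.

**Lemma 1.** *Let $f_1,\dots,f_M$ be linear forms on a finite-dimensional real space $Z$. For independent fair signs $\varepsilon_i$ and a uniformly random $J\subseteq\{1,\dots,M\}$, put*
$$\mathcal C=\{z:\varepsilon_if_i(z)\ge0\text{ for all }i\},\qquad\mathcal N=\{z:f_i(z)=0\text{ for all }i\in J\}.$$
*For every subspace $Z_0$,*
$$\mathbb P(\mathcal N\not\subseteq Z_0)\le\mathbb P(\mathcal C\not\subseteq Z_0)\le2\,\mathbb P(\mathcal N\not\subseteq Z_0).\tag{4}$$
*If the forms have no common nonzero root, then*
$$\mathbb P(\mathcal C=\{0\})=\mathbb E(-1)^{\dim\mathcal N}.\tag{5}$$

*Proof.* Let $[Q]$ be $1$ if $Q$ is nonempty and $0$ otherwise. For convex $Q$ and linear $f$,
$$[Q\cap\{f\ge0\}]+[Q\cap\{f\le0\}]=[Q]+[Q\cap\{f=0\}].\tag{6}$$
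Replacing one constraint at a time gives $\mathbb E[\mathcal C\cap Q]=\mathbb E[\mathcal N\cap Q]$.

Choose a form $\psi$ that vanishes on $Z_0$ but not identically on any of the finitely many possible sets $\mathcal C,\mathcal N$ that are not contained in $Z_0$. The event $\mathcal C\not\subseteq Z_0$ is the union of the events that $\mathcal C$ meets $\{\psi=1\}$ and that it meets $\{\psi=-1\}$. Each has probability $\mathbb P(\mathcal N\not\subseteq Z_0)$, which proves (4).

We prove (5) by induction on $M$. For $M=0$ we have $Z=\{0\}$. If $f_1,\dots,f_{M-1}$ have a common nonzero root $z$, both sides vanish: one of $\pm z$ lies in $\mathcal C$, and adding $M$ to $J$ lowers $\dim\mathcal N$ by exactly one. Otherwise, the cone $\mathcal C'$ defined by the first $M-1$ signs contains no line, so $\mathcal C'\setminus\{0\}$ is convex. Apply (6) to this set and $f_M$, and use the induction hypothesis on $Z$ and on $\ker f_M$. ∎

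For subspaces $W_1,\dots,W_L$ of $V$, consider the linear map
$$B\longmapsto(Bx_\ell+W_\ell)_{\ell\le L}\in\bigoplus_\ell V/W_\ell.$$
Let $\nu$ and $\nu^*$ be the dimensions of its kernel and cokernel, so that
$$\nu-\nu^*=\chi:=dK-\sum_\ell\operatorname{codim}W_\ell.$$
Define also
$$U_\ell=\{Bx_\ell:\ Bx_j\in W_j\text{ for all }j\ne\ell\}.$$
This subspace of $V$ does not depend on $W_\ell$.

Fix $q\in(0,1)$, write $\kappa=\kappa_q$, and set
$$g(U)=\mathbb E\,r_U(S(q))-\kappa\dim U\ge0.$$
Let $\mu_0$ be the law of $W_{S(q)}$. Let $\mu_1$ give mass $\kappa$ to $\{0\}$ and mass $1-\kappa$ to $V$. Under $\mathbb P_\tau$, the $W_\ell$ are i.i.d. with law $\mu_\tau=(1-\tau)\mu_0+\tau\mu_1$.

**Lemma 2.** *For $0\le\tau\le1$,*
$$\frac{\mathrm d}{\mathrm d\tau}\mathbb E_\tau\nu=\sum_\ell\mathbb E_\tau\,g(U_\ell)\ge0.\tag{7}$$
*If the design is in general position and $X\sim\mathrm{Bin}(L,\kappa)$, then $\mathbb E_\tau\nu\le d\,\mathbb E(K-X)_+$. If moreover $g(V)=0$, then $\mathbb E_\tau\nu^*\le d\,\mathbb E(X-K)_+$.*

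*Proof.* With the other subspaces fixed, $\nu$ is a constant plus $\dim(U_\ell\cap W_\ell)$. Its mean under $\mu_1$ exceeds its mean under $\mu_0$ by $g(U_\ell)$. The product rule gives (7).

Under $\mathbb P_1$, the constraints say that $B$ vanishes at $X$ of the design vectors. General position gives $\nu=d(K-X)_+$ and $\nu^*=d(X-K)_+$. Finally, if $g(V)=0$, then $\mathbb E_\tau\chi$ does not depend on $\tau$, so $\mathbb E_\tau\nu^*$ is nondecreasing as well. ∎

*Proof of Theorem 1.* Declare each measurement *fair*, independently, with probability $2q$, and give the fair ones uniform signs. A measurement with edge probability $p$ that is not fair shows an edge with probability $(p-q)/(1-2q)$. This reproduces the law of the data.

We condition on the counts and on the set of fair measurements, and apply Lemma 1 to the fair signs. After averaging over the fair set, $J$ contains each measurement independently with probability $q$.

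(a) Dropping the other measurements enlarges the cone in (1). By (4), $\mathsf{Exist}$ fails with probability at most $2\mathbb P(\nu>0)$, where the $W_\ell$ are copies of $W_{S(q)}$. By Markov's inequality and Lemma 2, this is at most $2dL\,\mathbb P(X\le K)$. The Chernoff bound finishes the proof.

(b) Requiring the forms of the other measurements to vanish shrinks the cone. Apply (4) on their common kernel. Each measurement now imposes an equation with probability $(1-2q)+q$. Hence $\mathbb P(\mathsf{Exist})\le\mathbb P(\nu=0)$, where $W_\ell=W_{S_\ell}$ for independent copies $S_\ell$ of $S(1-q)$.

Let $U$ attain $\kappa_{1-q}$. Considering only maps with values in $U$ gives
$$\nu\ge K\dim U-\sum_\ell r_U(S_\ell).$$
The variables $r_U(S_\ell)/\dim U$ lie in $[0,1]$ and have mean $\kappa_{1-q}$. Hoeffding's inequality, in its relative entropy form, gives the claim.

(c) Let $h$ be the binary entropy. We have $-\log(1+e^{-y})=\min_{0\le\lambda\le1}(\lambda y-h(\lambda))$. By the minimax theorem, the supremum of the log-likelihood is
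$$-\max\Big\{\sum_ih(\lambda_i):\ \lambda\in[0,1]^M,\ (\varepsilon_i\lambda_i)_i\in Z\Big\},\qquad Z=\Big\{y\in\mathbb R^M:\sum_iy_if_i=0\Big\}.$$
Let $\varphi_\ell(y)=\sum y_ia_{e(i)}$, where the sum runs over the measurements of graph $\ell$ and $e(i)$ is the dyad measured. For separate β-models, the same formula holds with $Z$ replaced by its subspace $Z_0=\{y:\varphi_\ell(y)=0\text{ for all }\ell\}$. If $\mathsf{Sat}$ fails, some $y\in Z\setminus Z_0$ therefore satisfies $\varepsilon_iy_i\ge0$ for all fair $i$.

Apply (4) to the coordinate forms on $Z$. The probability of failure is at most twice the probability that some $y\in Z\setminus Z_0$ is supported outside $J$. Let $S_\ell$ consist of the dyads of graph $\ell$ with a measurement outside $J$. These sets are independent copies of $S(1-q)$.

For such a $y$, the forms $\varphi_\ell(y)$ vanish on $W_{S_\ell}$, are not all zero, and satisfy $\sum_\ell\varphi_\ell(y)(Bx_\ell)=0$ for every $B$. Thus $\nu^*>0$. Lemma 2 and the Chernoff bound complete the proof. ∎

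## Appendix B

Here we prove Theorem 2 and the asymptotic formula in Section III-C. Write $s=1-t$, $r=r_V$, and $\omega(U)=\mathbb E\dim(U\cap W_S)$. The minimizers in (2) are the maximizers of $\omega(U)/\dim U$.

*Reduction to two subspaces.* We use the usual uncrossing argument. Since
$$\omega(U+U')+\omega(U\cap U')\ge\omega(U)+\omega(U'),$$
the nonnegative function $g$ is submodular. Its zeros, which we call *tight*, are therefore closed under sums and intersections. Call a minimal nonzero tight subspace an *atom*. The sum $U_*$ of all atoms is tight and invariant under the automorphisms of $H$. It is a direct sum of atoms, because an atom either lies in a given tight subspace or meets it trivially.

Let $U_0$ be the hyperplane on which the coordinates sum to zero. In the undirected model, $V$ is the sum of the constant line and $U_0$. In the directed model, it is the sum of the constant line, $\{(y,y):\sum y_i=0\}$, and $\{(y,-y):\sum y_i=0\}$. These summands are irreducible and pairwise nonisomorphic under relabeling of nodes and, in the directed case, exchange of senders and receivers. Hence every nonzero invariant subspace $U$ other than $U_0$ and $V$ has dimension $u\le|E|/(n-1)$.

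For such a $U$, consider the matroid on $E$ with rank function $r_U$. The group acts transitively on $E$, so averaging the images of one basis gives $r_U(A)\ge u|A|/|E|$ for every $A\subseteq E$. Consequently,
$$|E\setminus A|\ge(n-1)(u-r_U(A)).$$
By Edmonds' base packing theorem [17], this condition implies that there are $n-1$ disjoint bases.

Reveal $S$ one basis at a time. If the subspace of $U$ satisfying the equations revealed so far has dimension $j$, the next basis contains $j$ forms that are independent on it. The expected dimension after this step is at most $sj$. Thus $\omega(U)\le us^{n-1}$.

Each coordinate line has $\omega=s^{n-1}$. If $U$ is tight, all coordinate lines are therefore atoms, and $U_*=V$. It follows that $U_*$ is always $U_0$ or $V$.

We have $W_S\subseteq U_0$ exactly when $S$ is balanced. Hence $r_{U_0}(S)=r(S)-\mathbf 1\{S\text{ is balanced}\}$, which proves (3).

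*Uniqueness.* If the first term of (3) is strictly smaller, then $V=U_*=U_1\oplus\dots\oplus U_k$ for some atoms $U_j$. Tightness gives $\omega(V)=\sum_j\omega(U_j)$. Every $S$ has positive probability, so $W_S=\bigoplus_j(W_S\cap U_j)$ for every $S$.

Taking $S=\{e\}$ shows that $a_e$ is nonzero on exactly one $U_j$. This partitions $E$ into $k$ nonempty classes, and each minimal dependent set of forms lies in one class. The even cycles of $H$ are such sets. In the undirected model with $n\ge4$, any two edges lie on a common four-cycle. In the directed model, $H$ is bipartite and Hamiltonian, hence 2-connected, so any two edges lie on a common even cycle. Thus $k=1$, and $V$ has no proper nonzero tight subspace.

*Comparison of the two terms.* The first term of (3) is strictly smaller if and only if $dw<\mathbb E\,r(S)$. Equivalently, $A_n<R_n$, where
$$A_n=s^{1-n}\,\mathbb E[\dim W_S;\ S\text{ balanced}],\qquad R_n=s^{1-n}\,\mathbb E[r(S);\ S\text{ not balanced}].$$
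Assume $s\le1/2$. Note that an isolated vertex makes $S$ unbalanced.

Consider the undirected model. For $n=3$, we have $dw=3t^3<3t=\mathbb E\,r(S)$. Let $n\ge5$. If exactly one vertex is isolated, then $r(S)\ge\lfloor n/2\rfloor$, so
$$R_n\ge n\lfloor n/2\rfloor\big(1-(n-1)2^{2-n}\big).$$
This gives $R_5\ge5$, $R_6>12$, and $R_n>17$ for $n\ge7$.

A bipartite component with two given sides of size $a$ requires $a(2n-3a-1)$ absent dyads. If $S$ is balanced, then also $n-2a\ne1$. All the remaining exponents are at least $n-1$, whence
$$A_n\le\sum_{\substack{1\le a\le n/2\\ n-2a\ne1}}\frac{n!}{2\,a!^2\,(n-2a)!}\;2^{\,n-1-a(2n-3a-1)}.$$
For $n=5,\dots,9$, the sum is at most $2.5$, $8.3$, $1.8$, $2.3$, and $0.6$. For $n\ge10$, the first term is below $0.4$. In the other terms, concavity gives
$$a(2n-3a-1)\ge\min\{4n-14,\ n(n-2)/4\}\ge3n-10,$$
and the coefficients sum to at most $3^n/2$. Hence $A_n<0.4+256(3/4)^n<15$. In every case $A_n<R_n$.

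Now consider the directed model. For $n=3$, the arithmetic-geometric mean inequality gives
$$dw=5(2t^3-t^6)<6t-t^6=\mathbb E\,r(S).$$
Let $n\ge4$. If exactly one sender is isolated, then $r(S)\ge n-1$, so
$$R_n\ge n(n-1)(1-2^{1-n})^{n-1}.$$
This gives $R_4>8$ and $R_n>15$ for $n\ge5$.

For $n=4$, the graph $H$ is the cube. For balanced $S$, either $\dim W_S$ is at most the number of two-vertex components, or there are two components of size four. Of the $18$ splits into balanced halves, three cut four edges and the others cut at least six. Thus $A_4\le12ts+3s+15s^3<7$.

For $n\ge5$, we count all components except a largest one. Each has $a\le n/2$ vertices on either side and at least $2a(n-1-a)$ boundary edges. Hence
$$A_n\le2^{n-1}\sum_{1\le a\le n/2}v_a^2,\qquad v_a=\binom na2^{-a(n-1-a)}.$$
With $j=n-2-2a$, we have $v_{a+1}/v_a\le(j+3)2^{-j-1}$, which is at most one for $j\ge1$. A step with $j=0$ can only come last. It follows a step with $j=2$, and the two ratios have product at most $15/16$. Therefore $v_a\le v_1$, and
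$$A_n\le\lfloor n/2\rfloor n^22^{3-n}\le13.5<R_n.$$
This completes the proof of Theorem 2. ∎

*Large $n$.* Fix $s\le1/2$ and let $n\ge8$. Consider a component with $k\ge2$ vertices that is bipartite (undirected model) or has $k\le n$ (directed model). There are at most $(2n)^k$ choices for its sides, and each requires at least $\max\{2n-4,\ k(n-2)/4\}$ absent dyads. These components contribute $o(s^{n-1})$ to $b$. Counting isolated vertices then gives $1-\kappa=b/d\le(1+o(1))s^{n-1}$. A coordinate line gives $1-\kappa\ge s^{n-1}$.

## Appendix C

We now prove Theorem 3, using the notation of Appendix A with $q=1/2$. By Theorem 2 and Section III-B, $V$ is the only minimizer in (2). Since $g$ takes finitely many values, there is a $\gamma>0$ such that
$$g(\{0\})=g(V)=0,\qquad g(U)\ge\gamma\quad\text{for all other }U.\tag{8}$$
There is also a $\pi>0$ such that every $\mu_\tau$ gives mass at least $\pi$ to each of $\{0\}$ and $V$. Below, $c$ and $C$ are positive constants that depend only on $n$ and $N$ and may change from line to line. We may assume that $L$ is large.

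Define the *defect* $\delta=\min(\nu,\nu^*)=\nu-\chi_+$.

**Lemma 3.** *Under (8), every design in general position satisfies $\mathbb P_0(\delta>0)\le C\log L/\sqrt L$.*

The idea is that a positive defect forces linearly many $U_\ell$ to be proper and nonzero. By (7), the mean defect then grows rapidly with $\tau$. Yet it must vanish at $\tau=1$.

*Proof.* If $K>(1+\kappa)L/2$, Lemma 2 shows that $\mathbb P_0(\nu^*>0)$ is exponentially small. We may therefore assume $L-K\ge cL$. Put
$$T=\#\{\ell:U_\ell\ne\{0\},V\},\qquad\xi_\ell=\mathbf 1\{U_\ell\ne\{0\}\},\qquad\eta_\ell=\mathbf 1\{W_\ell=\{0\}\}.$$

*Step 1: a consequence of general position.* Suppose that $\delta>0$. Since $\nu>0$, some $B\ne0$ satisfies $Bx_\ell\in U_\ell\cap W_\ell$ for all $\ell$. It vanishes at no more than $K-1$ design vectors, so
$$\sum_\ell\xi_\ell(1-\eta_\ell)\ge L-K+1.\tag{9}$$

Since $\nu^*>0$, there are forms $\varphi_\ell$ vanishing on $W_\ell$, not all zero, such that $\sum_\ell\varphi_\ell(Bx_\ell)=0$ for every $B$. At least $K+1$ of them are nonzero, because the values of $B$ at any $K$ design vectors can be prescribed. Each $\varphi_\ell$ vanishes on $U_\ell$. Hence $U_\ell\ne V$ for at least $K+1$ indices, and (9) gives
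$$T\ge\sum_\ell\xi_\ell+K+1-L\ge\sum_\ell\xi_\ell\eta_\ell.$$
Let $\bar\eta_\ell=\eta_\ell-\mathbb E_\tau\eta_\ell$ and $\Delta=\sum_\ell\xi_\ell\bar\eta_\ell$. Using (9) once more,
$$\delta>0\quad\Longrightarrow\quad T\ge\pi(L-K)+\Delta.\tag{10}$$

*Step 2: the term $\Delta$ is small.* Generate $W_\ell$ from $\eta_\ell$ and an independent subspace $\widetilde W_\ell$, which is used when $\eta_\ell=0$. Then $\xi_\ell$ does not depend on $\eta_\ell$, and is nonincreasing in each other $\eta_j$.

For $j\ne\ell$, let $\mathbb E'$ denote expectation over $\eta_j$ and $\eta_\ell$ only. Then
$$\mathbb E'[\xi_\ell\bar\eta_\ell\,\xi_j\bar\eta_j]=\mathbb E'[\xi_\ell\bar\eta_j]\;\mathbb E'[\xi_j\bar\eta_\ell]\le-\mathbb E'[\xi_\ell\bar\eta_j],$$
because both factors lie in $[-1,0]$. Summing over all pairs gives
$$\mathbb E_\tau\Delta^2\le\frac L4+\sum_\ell\mathbb E_\tau\Big|\sum_{j\ne\ell}\bar\eta_j\Big|\le L^{3/2}.$$
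By Chebyshev's inequality, $|\Delta|>\pi(L-K)/2$ has probability at most $C/\sqrt L$. Together with (10), this yields
$$\mathbb E_\tau T\ge cL\,\mathbb P_\tau(\delta>0)-C\sqrt L.\tag{11}$$

*Step 3: a differential inequality.* Let $\chi_\ell=dK-\sum_{j\ne\ell}\operatorname{codim}W_j$. The function $y\mapsto(\chi_\ell-y)_+$ is affine on $[0,d]$ unless $0<\chi_\ell<d$. The codimension has the same mean under $\mu_0$ and $\mu_1$. Hence
$$\frac{\mathrm d}{\mathrm d\tau}\mathbb E_\tau\chi_+\le d\sum_\ell\mathbb P_\tau(0<\chi_\ell<d)\le C\sqrt L.$$
The last step is the Kolmogorov-Rogozin inequality: each codimension equals $0$ and $d$ with probability at least $\pi$ each, so $\chi_\ell$ takes any given value with probability at most $C/\sqrt L$.

Put $F(\tau)=\mathbb E_\tau\delta$. Combining this bound with (7), (8), and (11) gives
$$F'(\tau)\ge cL\,\mathbb P_\tau(\delta>0)-C\sqrt L,\qquad F(1)=0.\tag{12}$$

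*Step 4: the mean defect.* Lemma 2 and Jensen's inequality give
$$F(\tau)\le d\,\mathbb E(K-X)_+-d(K-\kappa L)_+\le d\sqrt L.$$
Changing one $W_\ell$ changes $\delta$ by at most $d$. By the bounded differences inequality, $\mathbb P_\tau(\delta>2d\sqrt{L\log L})\le L^{-2}$. Since $\delta\le dL$,
$$F(\tau)\le2d\sqrt{L\log L}\;\mathbb P_\tau(\delta>0)+d/L.$$
Inserting this in (12) shows that $F'(\tau)>0$ whenever $F(\tau)>C\sqrt{\log L}$, for a suitable $C$. If $F$ ever exceeded this level, it could not return to $F(1)=0$. Therefore $F\le C\sqrt{\log L}$ on $[0,1]$.

*Step 5: return to $\tau=0$.* Integrate (12) over $[0,\tau_0]$, where $\tau_0=(L\log L)^{-1/2}$, and use $F(0)\ge0$. For some $\tau\le\tau_0$,
$$\mathbb P_\tau(\delta>0)\le\frac{F(\tau_0)+C\tau_0\sqrt L}{cL\tau_0}\le\frac{C\log L}{\sqrt L}.$$
The finite support of $\mu_0$ contains that of $\mu_1$. Under $\mathbb P_0$, the variable $\log(\mathrm d\mathbb P_\tau/\mathrm d\mathbb P_0)$ is thus a sum of $L$ independent terms, each of absolute value at most $C\tau_0$ and mean at least $-C\tau_0^2$. By Hoeffding's inequality, it exceeds a suitable negative constant with probability at least $1-1/L$. Hence
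$$\mathbb P_0(\delta>0)\le C\,\mathbb P_\tau(\delta>0)+1/L,$$
which proves the lemma. ∎

*Proof of Theorem 3.* The design spans $\mathbb R^K$, so the forms $f_i$ have no common nonzero root. By (1), (5), and Lemma 3,
$$\mathbb P(\mathsf{Exist})=\mathbb E_0(-1)^\nu=\mathbb P_0(\chi\le0)+\mathbb E_0[(-1)^\chi;\ \chi>0]+O(\log L/\sqrt L).$$
Here $\chi=dK-\sum_\ell r_V(S_\ell)$, and the summands are i.i.d. and bounded, with mean $d\kappa$ and variance $\sigma^2>0$. By the Berry-Esseen theorem, the first term is $\Phi\big(d(\kappa L-K)/(\sigma\sqrt L)\big)+O(L^{-1/2})$.

For the second term, note that the ranks $0$ and $1$ both have positive probability. Condition on the set of indices with rank at most one, and on all the other ranks. Then $\chi$ is a constant minus a binomial variable with a fixed success probability in $(0,1)$. Except with exponentially small probability, it has at least $cL$ trials. An alternating sum of consecutive terms of a unimodal probability sequence is at most twice its largest term in absolute value. The second term is therefore $O(L^{-1/2})$, and the theorem follows. ∎
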